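\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{S_+}
\newcommand{\Sm}{S_-}
\newcommand{\Ap}{A_+}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Near}{\mathrm{Near}}
\newcommand{\Trim}{\mathrm{Trim}}

\title{The Exact Disclosure Cost of Learning Large-Margin Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a classification protocol for e-discovery, the defendant hands over the
responsive documents of a sample, together with enough non-responsive ones to
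prove that nothing was withheld. The plaintiff then trains a classifier on what
he receives. We ask whether the documents that suffice for the proof also
suffice for the training. For linear classifiers with margin $\gamma$, we show
that the number of further non-responsive documents needed in the worst case is
exactly $\lfloor (1-\gamma)^2/(4\gamma^2)\rfloor$. With this many, a truthful
protocol lets the plaintiff learn from a sample whose size does not depend on
the dimension. With any smaller number $t$, every protocol and every learning
algorithm need a sample exponential in the dimension, except at the margin
$\gamma=1/(1+2\sqrt{t+1})$, where the sample complexity is linear in the
dimension.
\end{abstract}

\section{Introduction}

In electronic discovery a plaintiff, Bob, asks a defendant, Alice, for the
documents that respond to a request. Bob wants proof that none was held back,
and Alice wants to keep her other documents private. \citet{DHV22} reconcile
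these demands using a trusted third party, Trent, who holds the documents but
cannot judge them. Alice labels a random sample. Trent forwards to Bob the
responsive documents (positive points) and the fewest non-responsive documents
(negative points) that would expose a false report. Bob trains a classifier on
these points, and Trent applies it to the whole corpus.

The disclosed negatives therefore serve both as evidence and as training data.
For unrestricted linear classifiers one set does both jobs: \citet{DHV22} show
that the support vector machine (SVM) finds the same classifier on the disclosed
points as on the full sample. In high dimension, however, the unrestricted class
offers little privacy. If the sample is affinely independent, then every
labeling is separable and every negative has to be disclosed. The usual remedy
is to assume a margin $\gamma$. A margin makes single-party learning independent
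of the dimension, and it also reduces the disclosure needed for verification
\citep{BS25}.

This paper asks whether the two benefits can be had together. We look for
protocols with the following properties.
\begin{enumerate}
\item (Correct and truthful) No report by Alice hides a positive point, and no
report discloses less than the true one.
\item (Surplus $t$) On every sample, at most $t$ more negatives are disclosed
than verification requires on that sample.
\item (Dimension-free) Bob learns an accurate classifier from a sample whose
size does not depend on the dimension $n$.
\end{enumerate}
Protocols with surplus zero are the minimal protocols of \citet{DHV22}. Under a
margin assumption they can fail the third property completely. For every
$\gamma<1/3$ and every minimal protocol, there are distributions on which Bob
does hardly better than a coin flip, even with exponentially many samples
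(Proposition~\ref{p:coin}). The reason is that Trent knows where the undisclosed
points lie and Bob does not. Points at distance less than $2\gamma$ must share a
label, so Trent may be able to verify a whole chain of negatives without
disclosing any of them. Bob then never learns that their region is negative.

Our main result is that the three properties are compatible if and only if $t$
is at least
\[
\tau(\gamma)=\left\lfloor \frac{(1-\gamma)^2}{4\gamma^2}\right\rfloor .
\]
At margin $0.1$, for example, twenty extra documents suffice and nineteen do
not. More precisely, each surplus $t$ has a critical margin
$\gamma^*_t=1/(1+2\sqrt{t+1})$, around which the number of samples needed for a
small error $\eps$ in high dimension behaves as follows. (See
Theorem~\ref{t:main} for the formal statement.)
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|ccc}
margin & $\gamma<\gamma^*_t$ & $\gamma=\gamma^*_t$ &
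$\gamma^*_t<\gamma\le 2\gamma^*_t$\\ \hline
samples & $2^{\Theta(n)}/\eps$ & $\Theta(n/\eps)$ &
$\Theta\big(1/((\gamma-\gamma^*_t)\eps)\big)$
\end{tabular}
\end{center}
A surplus of $(1+\alpha)/(4\gamma^2)$, for any constant $\alpha>0$, already
recovers the optimal single-party sample complexity up to a constant factor
(Corollary~\ref{c:optimal}).

The upper bounds for $\gamma\ge\gamma_t^*$ come from the \emph{counterexample
protocol}:
\begin{enumerate}
\item Trent selects the negatives needed to verify Alice's report.
\item Trent simulates Bob's learning algorithm, which proposes a sequence of
halfspaces, each containing all the positives. When a proposal contains a
negative, Trent supplies one as a counterexample.
\item Trent discloses the positives, the verifying negatives and the
counterexamples.
\end{enumerate}
The learning algorithm is a variant of the Perceptron that uses positives freely
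and negatives as rarely as possible (Section~\ref{s:protocol}). The matching
lower bound (Section~\ref{s:ml}) holds for all learning algorithms, including
randomized and non-linear ones. It holds even if Trent and Bob agree to use the
choice of disclosed documents as a code.

\paragraph{Related Work.}
The model, the notion of a minimal protocol and the machine learning framework
are due to \citet{DHV22}. \citet{DHSV24} treat non-realizable data in one
dimension. Closest to our work, \citet{BS25} study verification for general
hypothesis classes. For margin classifiers they show that the worst-case number
of negatives needed is bounded when $\gamma>1/3$, at least linear in $n$ when
$\gamma=1/3$, and exponential in $n$ when $\gamma<1/3$. These bounds concern
verification rather than what Bob can learn afterwards. Their threshold
reappears here as $\gamma^*_0$, the first of infinitely many critical margins,
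and each block of our lower bound is, up to sign, a skew-obtuse family in their
sense.

Classical results give some sufficient surplus. The mistake bound of
\citet{Nov62} shows that $1/\gamma^2$ is enough, and coresets for the SVM have
size of the same order \citep{GJ09,Cla10}. These bounds count points of both
labels. We know of no earlier result showing that any surplus is necessary.
Trade-offs between false positive and false negative mistakes in online learning
go back to \citet{HLL00}. When no negative is disclosed, Bob is learning from
positive examples alone, a problem studied since \citet{Nat87}; see
\citet{BMMZ26} for recent work. Our algorithm uses the method of \citet{Gil66}
as a subroutine. Our generalization bounds rest on the stable compression
theorem of \citet{BHMZ20}, which \citet{HK21} applied to the SVM and the
Perceptron to obtain optimal single-party margin bounds.

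\section{Counterexample Protocol: Definitions, Protocol and Guarantees}
\label{s:protocol}

Points are unit vectors in $\R^n$ with $n\ge2$, and $\gamma\in(0,1)$ is known to
all parties. A labeling $S=\Sp\sqcup\Sm$ of a finite set of points \emph{has
margin $\gamma$} if some unit vector $w$ satisfies $w\cdot x\ge\gamma$ on $\Sp$
and $w\cdot x\le-\gamma$ on $\Sm$. This is the class considered by \citet{BS25}.
We assume throughout that the true labeling has margin $\gamma$.

Trent holds $S$, and Alice reports a set $\Ap\subseteq S$ of alleged positives.
Trent learns the true label of any point that he discloses to Bob, since the
court settles disputes. As in \citet{DHV22}, the outcome of a protocol is the
set of disclosed points. A protocol is \emph{correct} if this set contains $\Sp$
for every report. It is \emph{truthful} if the report $\Ap=\Sp$ minimizes the
size of this set.

\begin{definition}
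Suppose that $(\Ap,S\setminus\Ap)$ has margin $\gamma$. A set
$C\subseteq S\setminus\Ap$ is a \emph{certificate} for $\Ap$ if every
margin-$\gamma$ labeling of $S$ whose positive set strictly contains $\Ap$ has a
positive point in $C$. Let $\opt(\Sp,\Sm)$ be the least size of a certificate
for $\Sp$.
\end{definition}

When Alice is truthful, the negatives disclosed by a correct protocol form a
certificate. Otherwise some labeling with more positives would produce the same
run on the report $\Sp$, and its additional positives would stay hidden. (This
is the minimality argument of \citealp{DHV22}.) Conversely, the proof of
Theorem~\ref{t:protocol} shows that disclosing a certificate is enough for
correctness. So $\opt$ is the disclosure of a minimal protocol.

\begin{definition}
A protocol has \emph{surplus $t$} if, whenever Alice is truthful, it discloses
at most $\opt(\Sp,\Sm)+t$ negatives.
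\end{definition}

Fix an integer $t\ge0$ and put
\begin{equation}\label{e:lambda}
k=t+1,\qquad \lambda=\gamma(1+2\sqrt k)-1 .
\end{equation}
Then $\lambda=\gamma/\gamma_t^*-1$, and $\lambda>0$ if and only if
$t\ge\tau(\gamma)$. In this section we assume $\lambda\ge0$ and fix a tolerance
$\eta$ with $0\le\eta\le\min\{\lambda/2,1\}$. The word ``first'' refers to a
fixed public order on points, such as the lexicographic order. A classifier
\emph{accepts} the points that it labels positive and \emph{rejects} the others.

The learning algorithm has two subroutines, both of which look only at
positives. Let $P$ be the convex hull of $\Sp$. The subroutine $\Near(v)$
minimizes $\|v+c\|$ over $c\in P$. If $\eta=0$, it returns the exact minimizer.
If $\eta>0$, it starts with $c$ equal to the first point of $\Sp$ and repeats
the following step. Let $p$ be the first maximizer of $(v+c)\cdot(c-p)$ in
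$\Sp$, and let $g$ be the maximum. If $g\le\eta$, return $c$. Otherwise replace
$c$ by $c+\min\{1,g/4\}(p-c)$.

The subroutine $\Trim(h,q,\mu)$ is needed only when $\lambda=0$. Let
\[
\Gamma=\{x:\ q\cdot x=1-\gamma\sqrt k\ \text{ and }\ \mu\cdot x=\gamma\}.
\]
Scan $\Sp\cap\Gamma$ in order, and keep a point if its inner product with every
point kept so far is at most $\gamma$. Let $F$ be the set of kept points. Return
the classifier that agrees with $h$, except that it rejects every $x\in\Gamma$
with $x\cdot p\le\gamma$ for all $p\in F$.

\begin{algorithm}[ht]
\caption{Learning with at most $t=k-1$ counterexamples}\label{a:learn}
\begin{algorithmic}[1]
\If{$\Sp=\emptyset$} \Return the classifier that rejects every point.
\EndIf
\State $\mu\gets\Near(0)$ and $v_0\gets\sqrt k\,\mu$.
\For{$j=1,\dots,k$}
\State $c_j\gets\Near(v_{j-1})$ and $q_j\gets v_{j-1}+c_j$.
\State Let $h_j$ accept $x$ if and only if $q_j\cdot(c_j-x)\le\eta$.
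\If{$j=k$} \Return $h_k$ if $\lambda>0$, and $\Trim(h_k,q_k,\mu)$ if $\lambda=0$.
\EndIf
\If{$h_j$ accepts no point of $\Sm$} \Return $h_j$.
\EndIf
\State Let the \emph{counterexample} $z_j$ be the first point of $\Sm$ that $h_j$ accepts.
\State $v_j\gets q_j-z_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Counterexample Protocol}\label{a:protocol}
\begin{algorithmic}[1]
\State Alice reports $\Ap\subseteq S$ to Trent.
\If{$(\Ap,S\setminus\Ap)$ does not have margin $\gamma$}
\State Trent discloses $S$.
\Else
\State Trent finds a smallest certificate $C$ for $\Ap$.
\State Trent runs Algorithm~\ref{a:learn} on $(\Ap,S\setminus\Ap)$. Let $Z$ be its set of counterexamples.
\State Trent discloses $\Ap\cup C\cup Z$. If Alice mislabeled any of these points, he discloses $S$.
\EndIf
\State Bob runs Algorithm~\ref{a:learn} on the disclosed points with their true labels.
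\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:protocol}
If $\lambda\ge0$, the counterexample protocol is correct and truthful and has
surplus $t$. Whatever Alice reports, Bob obtains the classifier that
Algorithm~\ref{a:learn} returns on the full labeled set $(\Sp,\Sm)$, and this
classifier labels all of $S$ correctly.
\end{theorem}

\begin{proof}
We use two properties of Algorithm~\ref{a:learn}, which are proved below.
\begin{enumerate}
\item Its output does not change when negatives other than the counterexamples
are deleted (Lemma~\ref{l:core}).
\item Its output labels all of $S$ correctly (Theorem~\ref{t:consistent}).
\end{enumerate}
Consider a false report that has margin $\gamma$. Either $\Ap$ contains a
negative, or $\Ap\subsetneq\Sp$ and $C$ contains a positive. So every false
report leads to the disclosure of $S$. The true report leads to the disclosure
of $\Sp\cup C\cup Z$, where $|C|=\opt(\Sp,\Sm)$ and $|Z|\le k-1=t$. This gives
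correctness, truthfulness and the surplus. In either case Bob receives $\Sp$ and
the counterexamples for the true labeling, so the two properties give the
remaining claims.
\end{proof}

For $\lambda>0$ and $\eta=\min\{\lambda/2,1\}$, the output is an affine
halfspace, and Lemma~\ref{l:near} shows that it is found in $O(k/\eta)$ passes
over the data. We do not claim that a smallest certificate can be found
efficiently. Any other rule for choosing a certificate can be substituted, and
the protocol then adds at most $t$ points to what that rule discloses.

We now prove the two properties. The iteration bound in the next lemma is the
standard one for Gilbert's method \citep{GJ09,Cla10}; we include the short
proof.

\begin{lemma}\label{l:near}
$\Near(v)$ returns a point $c\in P$ with $(v+c)\cdot(c-x)\le\eta$ for all
$x\in P$. There is a nonempty set $B\subseteq\Sp$ such that the result is the
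same on every set of positives between $B$ and $\Sp$. If $\eta=0$, then
$|B|\le n+1$. If $\eta>0$, then both $|B|$ and the number of updates are at most
$19/\eta$.
\end{lemma}

\begin{proof}
For $\eta=0$ the inequality is the first-order optimality condition. By
Carath\'eodory's theorem, $c$ is in the convex hull of at most $n+1$ positives,
and we take these as $B$.

For $\eta>0$ the inequality follows from the stopping rule by linearity. Let
$f(c)=\frac12\|v+c\|^2$ and $\Delta=f(c)-\min_P f$. Convexity gives
$\Delta\le g$. Since $\|p-c\|\le2$, an update with step size
$\theta=\min\{1,g/4\}$ lowers $f$ by at least $\theta g-2\theta^2$. This equals
$g^2/8$ if $g\le4$ and $g-2$ otherwise. Hence $\Delta\le2$ after the first
update, and every later update lowers $\Delta$ by at least
$\max\{\Delta,\eta\}^2/8$. In particular, each later update raises $1/\Delta$ by
at least $1/8$. So $\Delta\le\eta$ after $\lceil8/\eta\rceil$ of them, and at
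most $8/\eta$ updates can follow. The total is at most $16/\eta+2$. Let $B$
consist of the starting point and the points used in updates. Deleting other
positives changes neither these choices nor the outcome of the last stopping
test.
\end{proof}

\begin{lemma}\label{l:core}
There is a set $B(S)\subseteq S$, whose negatives are exactly the
counterexamples, such that Algorithm~\ref{a:learn} returns the same classifier
on every labeled set between $B(S)$ and $S$. Its size is $O(k/\eta)$ if $\eta>0$
and $O(kn)$ if $\eta=0$.
\end{lemma}

\begin{proof}
Let $B(S)$ consist of the counterexamples, the sets given by Lemma~\ref{l:near}
for the at most $k+1$ calls to $\Near$, and the set $F$ if $\Trim$ is called.
Delete any other points. By induction on $j$, each call to $\Near$ has the same
result, each $z_j$ is still the first accepted negative, and a halfspace that
accepted no negative still accepts none. The scan in $\Trim$ keeps the same
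points. So the output is unchanged.

It remains to bound $|F|$ when $\Trim$ is called, in which case $\eta=0$.
Suppose that $F$ contains a point $p$. Then $\mu\cdot p=\gamma$, so $\mu\ne0$,
and Lemma~\ref{l:near} gives $\|\mu\|^2\le\mu\cdot p=\gamma$. Put
$o=\gamma\mu/\|\mu\|^2$. For distinct $p,p'\in F$,
\[
(p-o)\cdot(p'-o)=p\cdot p'-\gamma^2/\|\mu\|^2\le\gamma-\gamma=0 .
\]
At most $2n$ nonzero vectors in $\R^n$ can have pairwise non-positive inner
products \citep{Ran55}. Hence $|F|\le2n+1$.
\end{proof}

The second property says that a $k$th counterexample is never needed. The proof
follows the outline of Novikoff's argument. Each round adds about $1-\|\mu\|^2$
to $\|v_j\|^2$, and the starting vector $\sqrt k\,\mu$ is chosen so that the
dependence on $\mu$ cancels after exactly $k$ rounds.

\begin{theorem}\label{t:consistent}
If $\lambda\ge0$ and $(\Sp,\Sm)$ has margin $\gamma$, then the output of
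Algorithm~\ref{a:learn} labels all of $S$ correctly.
\end{theorem}

\begin{proof}
Assume $\Sp\ne\emptyset$. By Lemma~\ref{l:near}, every $h_j$ accepts all the
positives. The subroutine $\Trim$ rejects no positive, because each point of
$\Sp\cap\Gamma$ has inner product greater than $\gamma$ with some point of $F$,
possibly itself. If the algorithm stops before round $k$, its output accepts no
negative. So suppose that it reaches round $k$ and that $h_k$ accepts a negative
$z_k$. We show that $\lambda=0$ and that $\Trim$ rejects $z_k$.

Put $v_k=q_k-z_k$, so that $v_j=v_{j-1}+c_j-z_j$ for all $j\le k$. Since
$\|z_j\|=1$ and $h_j$ accepts $z_j$,
\begin{equation}\label{e:step}
\|v_j\|^2-\|v_{j-1}\|^2=2q_j\cdot(c_j-z_j)+1-\|c_j\|^2\le 2\eta+1-\|c_j\|^2 .
\end{equation}
Lemma~\ref{l:near} with $v=0$ gives $\mu\cdot(c_j-\mu)\ge-\eta$, and so
$\|c_j\|^2\ge\|\mu\|^2-2\eta+\|c_j-\mu\|^2$. Summing \eqref{e:step} and using
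$\|v_0\|^2=k\|\mu\|^2$, we get
\begin{equation}\label{e:upper}
\|v_k\|^2\le k(1+4\eta)-\sum_{j=1}^k\|c_j-\mu\|^2 .
\end{equation}
Let $w$ be a unit vector that witnesses the margin. Since $\mu$ and all the
$c_j$ lie in $P$,
\begin{equation}\label{e:lower}
\|v_k\|\ge w\cdot v_k=\sqrt k\,w\cdot\mu+\sum_{j=1}^k(w\cdot c_j-w\cdot z_j)
\ge(\sqrt k+2k)\gamma=\sqrt k\,(1+\lambda).
\end{equation}
Therefore $(1+\lambda)^2\le1+4\eta\le1+2\lambda$, which forces $\lambda=\eta=0$.

Now every inequality used in \eqref{e:step}, \eqref{e:upper} and \eqref{e:lower}
is an equality. Write $q=q_k$ and $z=z_k$. Equality in \eqref{e:step} and
\eqref{e:upper} gives $c_k=\mu$ and $q\cdot\mu=q\cdot z$. Equality in
\eqref{e:lower} gives
\[
q-z=\sqrt k\,w,\qquad w\cdot\mu=\gamma,\qquad w\cdot z=-\gamma .
\]
Also, $\lambda=0$ means that $1-2\gamma\sqrt k=\gamma$. Taking inner products of
$q-z=\sqrt k\,w$ with $z$ and with $\mu$ yields
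\[
q\cdot z=1-\gamma\sqrt k,\qquad
\mu\cdot z=q\cdot\mu-\gamma\sqrt k=1-2\gamma\sqrt k=\gamma .
\]
Thus $z\in\Gamma$. Finally, every $p\in F$ is a positive in $\Gamma$, so
$z\cdot p=q\cdot p-\sqrt k\,w\cdot p\le1-2\gamma\sqrt k=\gamma$. Hence $\Trim$
rejects $z$.
\end{proof}

\section{Machine Learning Guarantees}\label{s:ml}

In this section we determine how many samples Bob needs for each value of the
surplus.

\subsection{Framework and Sample Complexity}

A distribution $D$ on labeled points \emph{has margin $\gamma$} if one unit
vector $w$ satisfies $y\,(w\cdot x)\ge\gamma$ almost surely for $(x,y)\sim D$.
The error of a classifier is the probability that it mislabels a draw from $D$.
Trent makes $m$ independent draws, and the parties run a protocol on the set $S$
of points drawn. Bob then computes a classifier from the set of disclosed points
and their labels.

\begin{definition}
Let $m_t(n,\gamma,\eps)$ be the least $m$ for which there are a correct protocol
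with surplus $t$ and a learning algorithm for Bob with the following guarantee.
For every distribution with margin $\gamma$ in $\R^n$, if Alice is truthful,
then Bob's classifier has error at most $\eps$ with probability at least $3/4$.
\end{definition}

The protocol and the algorithm may be randomized and may share their coins.
Their running times and the form of the classifier are unrestricted.

\begin{theorem}\label{t:main}
Let $t\ge0$ be an integer and let $\lambda=\gamma(1+2\sqrt{t+1})-1$.
\begin{enumerate}
\item If $\lambda>0$, then
$m_t(n,\gamma,\eps)=O\big((t+1)(1+1/\lambda)/\eps\big)$ with an absolute
constant.
\item If $0\le\lambda\le1$, then
$m_t(n,\gamma,\eps)=\Theta\big(\min\{n,1/\lambda\}/\eps\big)$ for all
$\eps\le\eps_0$, where $1/0=\infty$. Here $\eps_0>0$ and the implied constants
depend only on $t$.
\item If $\lambda<0$, then $m_t(n,\gamma,\eps)=2^{\Theta(n)}/\eps$ for all
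$n\ge n_0$ and $\eps\le\eps_0$. Here $n_0$, $\eps_0>0$ and the implied constants
depend only on $\gamma$.
\end{enumerate}
In particular, $\sup_n m_t(n,\gamma,\eps)$ is finite for every $\eps>0$ if and
only if $t\ge\tau(\gamma)$.
\end{theorem}

Call a learning algorithm \emph{stable of size $\ell$} if it labels its input
correctly, and each input $S$ has a subset $B$ of at most $\ell$ points such
that the output is the same on every labeled set between $B$ and $S$.

\begin{fact}[\citealp{BHMZ20}; see also \citealp{HK21}]\label{f:stable}
Run a stable algorithm of size $\ell$ on $m>2\ell$ independent draws. With
probability at least $1-\delta$, its output has error at most
$2(\ell\ln4+\ln(1/\delta))/(m-2\ell)$.
\end{fact}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:main}]
Let $\lambda\ge0$. By Theorem~\ref{t:protocol}, Bob's classifier is the output
of Algorithm~\ref{a:learn} on the full sample. This algorithm is stable by
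Lemma~\ref{l:core} and Theorem~\ref{t:consistent}. The choice $\eta=0$ gives
size $O(kn)$. If $\lambda>0$, the choice $\eta=\min\{\lambda/2,1\}$ gives size
$O(k(1+1/\lambda))$. Fact~\ref{f:stable} now gives the upper bounds in parts 1
and 2.

For part 3, use a minimal protocol. Bob scans the positives in order, and keeps
each one that is at distance at least $2\gamma$ from all those kept so far. He
accepts the points at distance less than $2\gamma$ from a kept point. Every
negative is at distance at least $2\gamma$ from every positive, so this rule
labels the full sample correctly. The open balls of radius $\gamma$ around the
kept points are disjoint and lie in a ball of radius $1+\gamma$. The rule is
therefore stable of size $(1+1/\gamma)^n$, and Fact~\ref{f:stable} applies.
\end{proof}

In high dimension, the optimal sample complexity for a single party who sees all
the data is $\Theta((1/\gamma^2+\log(1/\delta))/\eps)$ \citep[see][]{HK21}.
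Since $\tau(\gamma)\sim1/(4\gamma^2)$ as $\gamma\to0$, the next statement says
that a surplus slightly above the threshold matches it.

\begin{corollary}\label{c:optimal}
Let $0<\alpha\le1$ and $t=\lfloor(1+\alpha)/(4\gamma^2)\rfloor$. With
$O\big((1/(\alpha\gamma^2)+\log(1/\delta))/\eps\big)$ samples, the
counterexample protocol gives Bob a halfspace of error at most $\eps$ with
probability at least $1-\delta$, whatever Alice reports.
\end{corollary}

\begin{proof}
Here $k=O(1/\gamma^2)$ and $\lambda\ge\sqrt{1+\alpha}-1\ge\alpha/3$. Take
$\eta=\alpha/6$ and apply Theorem~\ref{t:protocol}, Lemma~\ref{l:core} and
Fact~\ref{f:stable}.
\end{proof}

\subsection{Lower Bounds}

We hide one negative point in each of $k$ orthogonal blocks, among many
positives that look just like it. A chain of further negatives ties each hidden
point to the antipode of a positive point, so that verification needs no
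negatives at all. No negative has a component in more than one block. With a
surplus below $k$, some block is therefore never shown to Bob. Trent could still
try to signal through his choice of points in the other blocks, but there are
too few negatives for him to say much.

In the next theorem, $k$ is any integer larger than $t$.

\begin{theorem}\label{t:lower}
Let $0\le t<k$ be integers, and put
\[
\rho=\frac{1-\gamma(1+2\sqrt k)}{1+\gamma},\qquad
L=k\lceil2/\gamma\rceil+2,\qquad Q=L^{t/(k-t)} .
\]
Suppose that $\rho\ge-1/3$, and that $\R^{\lfloor(n-1)/k\rfloor}$ contains
$r\ge2$ unit vectors with pairwise inner products at most $\rho$. Then for all
$\eps\le1/(256QL^2)$,
\[
m_t(n,\gamma,\eps)\ge\frac{r}{256\,kQ\,\eps}.
\]
\end{theorem}

We also need the following standard bound.

\begin{lemma}\label{l:trivial}
If $\gamma\le1/\sqrt2$ and $\eps<1/2$, then $m_t(n,\gamma,\eps)\ge1/(4\eps)$.
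\end{lemma}

\begin{proof}
Take two orthogonal points. The first is positive and has mass $1-2\eps$. The
second has mass $2\eps$ and either label. Both distributions have margin
$1/\sqrt2$. If $m<1/(4\eps)$, then with probability more than $1/2$ the second
point is never drawn. Given this event, Bob's output has the same law under the
two distributions. Under one of them it mislabels the second point with
conditional probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{t:main}]
Take $k=t+1$, so that $\rho=-\lambda/(1+\gamma)$, and let
$n'=\lfloor(n-1)/k\rfloor$.

In part 2 we have $\gamma_t^*\le\gamma\le2/3$, so $L$ and $Q$ are bounded in
terms of $t$. If $\lambda>1/3$ or $n\le k$, then Lemma~\ref{l:trivial} suffices.
Otherwise $\rho\ge-1/3$, and we take the vertices of a regular simplex with
$r=1+\min\{n',\lfloor1/\lambda\rfloor\}$. Their inner products are
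$-1/(r-1)\le-\lambda\le\rho$. Since $r\ge\min\{n/k,1/\lambda\}$,
Theorem~\ref{t:lower} gives the bound.

In part 3 we have $\rho>0$. By Hoeffding's inequality, two independent uniform
vectors in $\{\pm1/\sqrt{n'}\}^{n'}$ have inner product above $\rho$ with
probability at most $e^{-\rho^2n'/2}$. By a union bound we may take
$r=\lfloor e^{\rho^2n'/4}\rfloor$ in Theorem~\ref{t:lower}. For a given $\gamma$
only finitely many $t$ have $\lambda<0$, so the constants can be chosen to
depend only on $\gamma$.
\end{proof}

The rest of this subsection proves Theorem~\ref{t:lower}. Choose a unit vector
$u$ and $k$ mutually orthogonal subspaces of $u^\perp$, each of dimension
$\lfloor(n-1)/k\rfloor$. In the $j$th subspace, choose unit vectors
$f_{j,1},\dots,f_{j,r}$ with pairwise inner products at most $\rho$. They are
distinct because $\rho<1$. Put
\[
\sigma=1+\rho+2\sqrt k,\qquad a=\sqrt{(1+\rho)/\sigma},\qquad
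s=\sqrt{2\sqrt k/\sigma},\qquad x_{j,i}=au+sf_{j,i}.
\]
Then $a^2+s^2=1$, and the definition of $\rho$ rearranges to
$\gamma=(1-\rho)/\sigma$. In particular $\gamma\le1/2$. We call
$x_{j,1},\dots,x_{j,r}$ the \emph{candidates} of block $j$.

Let $b=\lceil2/\gamma\rceil$. Each $I\in[r]^k$ defines a labeled set as follows.
The positives are $u$ and the candidates $x_{j,i}$ with $i\ne I_j$. The
negatives are the points of $k$ \emph{chains}. The $j$th chain consists of
$b+1$ equally spaced points on the shorter great-circle arc from $x_{j,I_j}$ to
$-u$, including both ends. The chains share only $-u$, so there are $kb+1=L-1$
negatives. The \emph{name} of a negative specifies its chain and its position on
that chain. The point $-u$ has a name of its own, which belongs to no block. The
negatives together with $u$ are the $L$ \emph{anchors}.

\begin{lemma}\label{l:geometry}
For every $I$, this labeled set has margin $\gamma$. Every subset that contains
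all the anchors has $\opt=0$.
\end{lemma}

\begin{proof}
Let $w=au-(s/\sqrt k)\sum_jf_{j,I_j}$, which is a unit vector. For $i\ne I_j$,
\[
w\cdot x_{j,I_j}=a^2-\frac{s^2}{\sqrt k}=\frac{\rho-1}{\sigma}=-\gamma,
\qquad
w\cdot x_{j,i}\ge a^2-\frac{\rho s^2}{\sqrt k}=\frac{1-\rho}{\sigma}=\gamma .
\]
Next, $w\cdot u=a\ge\gamma$, because
\[
\sigma^2(a^2-\gamma^2)=(1+\rho)\sigma-(1-\rho)^2
\ge(1+\rho)(3+\rho)-(1-\rho)^2=2+6\rho\ge0 .
\]
A point $y$ of the $j$th chain is a non-negative combination of $x_{j,I_j}$ and
$-u$. By the triangle inequality its two coefficients sum to at least $1$. So
$w\cdot y\le-\gamma$, and the first claim follows.

Now consider any margin-$\gamma$ labeling, with $u$ positive, of a subset that
contains the anchors. It makes $-u$ negative. Consecutive points of a chain are
at distance less than $\pi/b<2\gamma$, so they receive the same label. Hence all
the chains are negative, and the empty set is a certificate.
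\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Suppose that some protocol and learning algorithm succeed with
$m<r/(256kQ\eps)$ samples. By Lemma~\ref{l:trivial}, $m\ge1/(4\eps)$. It follows
that $m\ge64L^2$ and $r\ge16Q$. Put
\[
\beta=\frac1{16k\max\{m,r\}} .
\]
The upper bounds on $m$ and $\eps$ give $\eps/\beta\le r/(16Q)$, and so
\begin{equation}\label{e:list}
1+\eps/\beta\le r/(8Q).
\end{equation}
Let $D_I$ give mass $\beta$ to each of the $k(r-1)$ positive candidates, and
spread the remaining mass evenly over the anchors. Each anchor has mass more
than $1/(2L)$, which exceeds $\eps$. Choose $I$ uniformly from $[r]^k$ and draw
the sample from $D_I$.

Define the \emph{record} to consist of all the coins of the protocol and the
algorithm, together with, for each draw, the point itself if it is positive and
its name if it is negative. Let $T_j$ be the set of indices $i$ such that
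$x_{j,i}$ was not drawn as a positive. The likelihood of a record is the same
for all $I\in T_1\times\dots\times T_k$ and is zero for all other $I$. So, given
the record, the coordinates $I_j$ are independent and uniform on the sets $T_j$.

Call the record \emph{typical} if every anchor was drawn and $|T_j|\ge r/2$ for
all $j$. The first condition fails with probability at most
$Le^{-m/(2L)}\le1/8$. The expected number of draws that are positive candidates
is at most $mkr\beta\le r/16$. By Markov's inequality, the second condition also
fails with probability at most $1/8$.

Fix a typical record. By Lemma~\ref{l:geometry}, the protocol discloses the
positives and at most $t$ negatives. There are at most $L^t$ sets $M$ of at most
$t$ names. For each such $M$, let $h_M$ be the classifier that Bob would return
if he were shown the positives of the sample and the negatives named by $M$.
(Extend his algorithm arbitrarily to inputs that never arise.) However Trent
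makes his choice, Bob's classifier is one of the $h_M$.

Fix $M$, and choose a set $J$ of $k-t$ blocks that contain no name in $M$.
Condition further on $(I_j)_{j\notin J}$. This determines $h_M$, while the
coordinates $I_j$ with $j\in J$ remain independent and uniform on the sets
$T_j$. Let $R_j$ be the set of indices $i$ such that $h_M$ rejects $x_{j,i}$.
Suppose that $h_M$ has error at most $\eps$. Then for every $j\in J$ we have
$I_j\in R_j$, because $x_{j,I_j}$ is an anchor. We also have
$|R_j|\le1+\eps/\beta$, because every other rejected candidate contributes
$\beta$ to the error. By \eqref{e:list}, the probability that all this happens
is at most
\[
\left(\frac{r/(8Q)}{r/2}\right)^{k-t}=(4Q)^{-(k-t)}\le\frac1{4L^t}.
\]
By a union bound over $M$, Bob succeeds with probability at most $1/4$ given a
typical record. His overall probability of success is at most
$1/8+1/8+1/4=1/2$. So it is at most $1/2$ for some $D_I$, a contradiction.
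\end{proof}

To rule out the surplus $\tau(\gamma)-1$, the theorem needs an error $\eps$ as
small as $\gamma^{O(1/\gamma^2)}$. Further from the threshold, much less accuracy
is needed. If $2t+1<\tau(\gamma)$, we may take $k=2t+1$. Then $\rho>0$ and
$Q\le L=O(\gamma^{-3})$, so the exponential lower bound already holds for some
$\eps=\Omega(\gamma^9)$.

\subsection{Minimal Protocols}

With surplus zero, Trent has no choice to make on our instances, and the error
can be pushed up to that of random guessing.

\begin{proposition}\label{p:coin}
Let $\gamma<1/3$ and $0<\alpha<1$. Put $\rho=(1-3\gamma)/(1+\gamma)$ and
$r=\lfloor e^{\rho^2(n-1)/4}\rfloor$. There is a positive integer $m_0$,
depending only on $\gamma$ and $\alpha$, with the following property. If
$m_0\le m\le\alpha(r-1)$, then for every minimal protocol and every learning
algorithm, some distribution with margin $\gamma$ gives Bob expected error at
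least $(1-\alpha)^3/2$.
\end{proposition}

\begin{proof}
Use the construction above with $k=1$ and a uniform $I\in[r]$, but change the
masses. The negative candidate has mass $(1-\alpha)/2$. The positive candidates
share mass $(1-\alpha)/2$ evenly, and the other $L-1$ anchors share mass
$\alpha$ evenly. Since $L$ depends only on $\gamma$, we can choose $m_0$ so that
all anchors are drawn with probability at least $1-\alpha$.

Fix a record in which they are. No negative is disclosed, so the record
determines Bob's classifier. Given the record, $I$ is uniform on a set $T$ with
$|T|\ge r-m$. Let $\phi$ be the fraction of the candidates indexed by $T$ that
Bob rejects. He accepts the negative candidate with probability $1-\phi$, and in
expectation he rejects at least $\phi(|T|-1)$ positive candidates. His
conditional expected error is therefore at least
\[
\frac{1-\alpha}2\left(1-\phi+\phi\,\frac{|T|-1}{r-1}\right)
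\ge\frac{(1-\alpha)^2}2 .
\]
Averaging over the record and taking the worst $I$ completes the proof.
\end{proof}

\section{Extensions to Kernel Classifiers}

Let $K$ be a positive semi-definite kernel with $K(x,x)=1$, so that its feature
map sends documents to the unit sphere of a Hilbert space. Margins and
certificates are defined in that space. The margin is especially important here.
For a strictly positive definite kernel, such as the Gaussian kernel, every
labeling of a finite set is separable, so without a margin every correct
protocol discloses everything.

\begin{theorem}
For every such kernel and every $t\ge\tau(\gamma)$, the counterexample protocol
is correct and truthful, has surplus $t$, and gives error at most $\eps$ with
probability at least $1-\delta$ from
$O\big((k(1+1/\lambda)+\log(1/\delta))/\eps\big)$ samples, where $k$ and
$\lambda$ are as in \eqref{e:lambda}. For the linear kernel on the unit sphere
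of $\ell^2$ and every $t<\tau(\gamma)$, there is an $\eps>0$ for which no
correct protocol with surplus $t$ has finite sample complexity.
\end{theorem}

\begin{proof}
Take $\eta=\min\{\lambda/2,1\}>0$. The proofs in Section~\ref{s:protocol} for
$\eta>0$ do not use the dimension, and neither does Fact~\ref{f:stable}. Every
vector in Algorithm~\ref{a:learn} is a linear combination of feature vectors of
sample points, so the algorithm can be run through $K$. This proves the first
claim. For the second, note that a labeled subset of $\R^n\subset\ell^2$ has
margin $\gamma$ in one space if and only if it does in the other. A sample size
that suffices in $\ell^2$ would therefore bound $m_t(n,\gamma,\eps)$ for all
$n$, contrary to Theorem~\ref{t:main}.
\end{proof}

\section{Discussion and Open Questions}

Under a margin assumption, verification and learning have different disclosure
costs, and the worst-case gap is exactly $\tau(\gamma)$ documents. The gap is
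zero for $\gamma>1/3$, and it never depends on the dimension, the sample size or
the target accuracy. Our lower bounds concern the framework in which Bob trains
on the set of documents that he receives. They do not apply if Trent may train
the classifier himself or send Bob other messages. In the latter case, the
number of disclosed documents no longer measures Alice's loss of privacy.

Two questions remain. First, the constants in part 2 of Theorem~\ref{t:main} are
far apart as functions of $t$. Can Bob attain the single-party sample complexity
with a surplus of $\tau(\gamma)+O(1)$? Second, our hard distributions
concentrate their negative mass on a few points, which limits how much Trent can
signal. It would be interesting to know whether a smaller surplus suffices when
the negatives are drawn from a distribution without atoms.

\end{document}
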